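\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[ruled,vlined]{algorithm2e}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Oh}{\mathcal O}
\newcommand{\Gossip}{\operatorname{Gossip}}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\out}{\mathrm{out}}

\title{Accelerated Distributionally Robust Decentralized Learning\\ with Compressed Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
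\maketitle

\begin{abstract}
Devices with heterogeneous data can train a model that serves all of them by solving a minimax problem over their communication network. For non-convex losses and compressed messages, the guarantee of Zecchin, Kountouris and Gesbert yields an $\epsilon$-stationary point after $\Oh((\kappa^4+\delta^{-2}\rho^{-4})\epsilon^{-4})$ communication rounds, where $\kappa$ is the condition number, $\delta$ the compression quality and $\rho$ the spectral gap. We propose an accelerated algorithm, ACE-GDA, that needs $\Oh(\sqrt\kappa\,\delta^{-1}\rho^{-1/2}\epsilon^{-2})$ rounds with exact gradients, with no logarithmic factor in the leading term. With stochastic gradients it needs at most a factor $\log(1+m)$ more rounds, and it attains the optimal leading-order sample complexity with linear speed-up in the number $m$ of nodes. No bound on the gradients is assumed. The dependence on $\kappa$ improves on existing decentralized methods even without compression. Finally, for general smooth non-convex strongly-concave objectives and zero-respecting algorithms, we prove lower bounds that match up to constants when the noise is either small or large. They show in particular that the logarithm caused by the noise is necessary.
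\end{abstract}

\section{Introduction}

In decentralized learning, devices train a common model by exchanging messages with their neighbors. When their data come from different distributions, the model with the smallest average loss may perform poorly at some of them. Distributionally robust learning addresses this by letting an adversary reweight the local losses \citep{mohri}. Training then becomes a minimax problem, which is non-convex in the model and, after regularization, strongly concave in the weights.

\citet{zecchin} solve this problem over an arbitrary connected network with compressed messages. Assuming stochastic gradients with bounded second moment, their Theorem 4.3 bounds the mean squared gradient norm after $T$ iterations of their algorithm, AD-GDA, by
\begin{equation}\label{eq:old}
\Oh\Big(\frac{\kappa^2}{\sqrt T}+\frac{1}{\delta\rho^2\sqrt T}\Big)+\frac{\sigma_\theta^2}{m}.
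\end{equation}
Here $\sigma_\theta^2$ is the variance of the primal gradients, and we omit faster-decaying terms and other problem constants. The network affects the slowly decaying term, and the last term vanishes only with growing batches.

Later work has improved parts of this picture (Table~\ref{tab}). On one machine the complexity is now known up to logarithms \citep{wu}. Over a network, the best guarantees we know of are linear or quadratic in $\kappa$, even with uncompressed messages. With contractive compression, \citet{motef} ask whether a $\rho^{-1/2}$ dependence is attainable already for minimization. In this work we obtain the optimal dependence on $\epsilon$, $\kappa$, $\delta$ and $\rho$ with one algorithm.

\begin{table}[h]
\centering\footnotesize
\caption{Rounds needed to reach an $\epsilon$-stationary point, to leading order. The network factor of D-GDMax is not shown. The MoTEF entry is for minimization with exact gradients. DREAM assumes mean-squared smoothness. The logarithm in the last row is absent with exact gradients.}\label{tab}
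\begin{tabular}{@{}lccc@{}}
\toprule
&Compression&Stochastic gradients&Communication rounds\\\midrule
AD-GDA \citep{zecchin}&yes&yes&$(\kappa^4+\delta^{-2}\rho^{-4})\epsilon^{-4}$\\
DREAM \citep{dream}&no&yes&$\kappa^2\rho^{-1/2}\epsilon^{-2}\log m$\\
D-GDMax \citep{xu}&no&no&$\kappa\,\epsilon^{-2}$\\
MoTEF \citep{motef}&yes&yes&$\delta^{-1}\rho^{-3}\epsilon^{-2}$\\
ACE-GDA (this work)&yes&yes&$\sqrt\kappa\,\delta^{-1}\rho^{-1/2}\epsilon^{-2}\log(1+m)$\\\bottomrule
\end{tabular}
\end{table}

\noindent\textbf{Contributions:}
\begin{itemize}
\item We give a compressed gossip scheme that halves the consensus error in $\Oh(\delta^{-1}\rho^{-1/2})$ rounds, for any contractive compressor. This removes a factor $\log(1/\rho)$ from the bound of \citet{ascent}.
\item We propose ACE-GDA and prove that it replaces \eqref{eq:old} by a bound of order $\sigma\sqrt{\kappa/(mT)}$ plus terms of order $1/T$, where $\sigma^2$ is the gradient variance (Theorem~\ref{thm:up}). The network and the compressor enter only the latter terms.
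\item We prove lower bounds for the class of objectives that our analysis covers (Theorem~\ref{thm:low}). They show that the factors $\sqrt\kappa$, $\delta^{-1}$ and $\rho^{-1/2}$ must multiply, and that noise forces an additional logarithm on some networks.
\end{itemize}

\section{Related Work}

\paragraph{Communication-efficient decentralized learning.}
CHOCO-GOSSIP \citep{choco} keeps a public copy of each local variable and reduces the consensus error by a constant factor in $\Oh(\delta^{-1}\rho^{-2})$ rounds. Combining it with gradient tracking \citep{nedic} removes the need for bounded gradients \citep{beer,motef}. The scheme closest to ours is that of \citet{ascent}, who combine a Chebyshev recursion with the repeated compression of \citet{huang} and need $\Oh(\delta^{-1}\rho^{-1/2}\log(1/\rho))$ rounds. We also use public copies and repeated compression. Lower bounds on networks are obtained by splitting a hard function between distant nodes \citep{scaman}. For uncompressed stochastic non-convex minimization, the bounds in terms of $\rho$ are tight up to a logarithm \citep{lu,yuan}. See also \citet{tyurin} for graph-dependent time complexities.

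\paragraph{Distributionally robust learning.}
The objective we study was proposed for federated learning by \citet{mohri}, and \citet{deng} reduced its communication cost on star networks. On general graphs, \citet{issaid} treat the Kullback--Leibler regularizer, while \citet{zecchin} allow general smooth strongly concave regularizers. We adopt the setting of the latter.

\paragraph{Minimax optimization.}
On one machine, proximal reductions reach $\tilde\Oh(\sqrt\kappa\epsilon^{-2})$ with exact gradients \citep{linnear,zhang21} and $\Oh(\kappa\epsilon^{-4})$ with noisy ones \citep{sapd}. The corresponding lower bounds are due to \citet{zhang21} and \citet{li}, and to \citet{zhou}, \citet{zwy} and \citet{wu}, respectively. The last paper also gives an upper bound with both terms, up to logarithms. Our outer loop follows its pattern of many coarse proximal steps and one accurate step. Logarithms have been removed for related deterministic single-machine problems \citep{foam,ke}. In the decentralized case, \citet{dream} list a better dependence on $\kappa$ as an open direction. Our inner loop is an accelerated method in the form given by \citet{tseng}, analyzed through inexact affine models as in \citet{devolder}. The idea of paying for changes in local gradients with the slack in a convexity inequality appears in \citet{katyusha} and \citet{lilin}.

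\section{Preliminaries}

\paragraph{Distributed system}
There are $m$ nodes on a connected graph. An \emph{array} $X=[x_1,\dots,x_m]$ has its $i$-th column stored at node $i$. We use the normalized inner product $\ip X{X'}=\frac1m\sum_i\ip{x_i}{x_i'}$ and identify a vector with the array whose columns all equal it. We write $\bar X=\frac1m\sum_ix_i$ and $X^\perp=X-\bar X$.

\begin{assumption}\label{as:W}
The mixing matrix $W$ is supported on the graph, symmetric and doubly stochastic. Its eigenvalues on the complement of the all-ones vector have modulus at most $1-\rho$, with $\rho\in(0,1]$.
\end{assumption}

\paragraph{Compressed communication}
In one \emph{round}, each node sends one vector $Q(x)$ to its neighbors. Both primal and dual messages are compressed.

\begin{assumption}\label{as:Q}
Conditionally on the past, $\E\norm{Q(x)-x}^2\le(1-\delta)\norm x^2$ for all $x$, with $\delta\in(0,1]$. The compressors of different nodes may be dependent.
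\end{assumption}

\paragraph{Distributionally robust network loss}
For a non-empty closed convex set $\Y\subseteq\R^{d'}$ we consider
\begin{equation}\label{eq:prob}
\min_{\theta\in\R^d}\Phi(\theta),\qquad \Phi(\theta)=\max_{\lambda\in\Y}g(\theta,\lambda),\qquad g=\frac1m\sum_{i=1}^mg_i,\qquad g_i(\theta,\lambda)=h_i(\theta,\lambda)+r(\lambda),
\end{equation}
where $r$ is known to all nodes. Distributionally robust learning is the case in which $\Y$ is the probability simplex of $\R^m$, $r$ is the weighted regularizer, and $h_i(\theta,\lambda)=\lambda_if_i(\theta)$ for the local loss $f_i$.

\begin{assumption}\label{as:g}
Each $g_i$ is $L$-smooth on $\R^d\times\Y$, and $g(\theta,\cdot)$ is $\mu$-strongly concave on $\Y$, with $\kappa=L/\mu\ge1$. The function $r$ is concave on $\Y$, and each $h_i(\theta,\cdot)$ is concave and $L$-smooth on $\R^{d'}$.
\end{assumption}

\begin{assumption}\label{as:o}
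At any point of $\R^d\times\Y$, node $i$ can draw an unbiased estimate of $\nabla g_i$ with variance at most $\sigma^2$. Different calls use independent randomness.
\end{assumption}

The condition on $h_i$ holds automatically in the robust problem, where $h_i$ is linear in $\lambda$. These assumptions therefore cover the setting of \citet{zecchin}, with $\sigma^2=\sigma_\theta^2+\sigma_\lambda^2$ and without their bound on gradient magnitudes. Let $\lambda^*(\theta)$ be the maximizer in \eqref{eq:prob}. All nodes start at $(\theta^0,\lambda^0)\in\R^d\times\Y$, and $\Delta>0$ satisfies
\begin{equation}\label{eq:Delta}
\Delta\ge\Phi(\theta^0)-\inf\Phi+\mu\norm{\lambda^0-\lambda^*(\theta^0)}^2+\frac{\mu}{mL^2}\sum_{i=1}^m\norm{\nabla h_i(\theta^0,\lambda^0)}^2 .
\end{equation}
From here on, $\Oh$, $\Omega$, $\lesssim$ and $\asymp$ hide absolute constants only.

\section{Accelerated Distributionally Robust Decentralized Learning Algorithm}

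Let $t_{-1}=0$, let $t_k\ge1$ solve $t_k^2-t_k=t_{k-1}^2$, and put $\beta_0=0$ and $\beta_k=(t_{k-1}-1)/t_k$ for $k\ge1$. For any sequence, a tilde denotes the extrapolation $\tilde X^k=X^k+\beta_k(X^k-X^{k-1})$.

A \emph{shared variable} is a pair $\mathsf X=(X,\hat X)$, where the public copy $\hat x_i$ is known to node $i$ and its neighbors. Linear combinations of shared variables act on both components and need no communication. Adding an ordinary array changes only the first component. We measure consensus and compression errors by the seminorm
\[
|\mathsf X|^2=\norm{X^\perp}^2+\norm{X-\hat X}^2,\qquad\text{which satisfies}\quad|\mathsf X+P|\le|\mathsf X|+\sqrt2\norm P .
\]
Algorithm~\ref{alg:gossip} reduces this error. It extrapolates the public copies together with the private ones, so the momentum is never transmitted. For this reason a constant compression accuracy per iteration suffices.

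\begin{algorithm}[h]\small\DontPrintSemicolon
\caption{$\Gossip(\mathsf X)$ with accuracy $q\in(0,\frac12]$}\label{alg:gossip}
\For{$\lceil\log_2(1/q)\rceil$ passes}{
$\mathsf X^0\leftarrow\mathsf X$\;
\For{$k=0,\dots,K_g-1$, where $K_g=\lceil8/\sqrt\rho\rceil$,}{
$(Y^k,\hat Y^k)\leftarrow\tilde{\mathsf X}^k$,\quad $X^{k+1}\leftarrow Y^k-\frac18\hat Y^k(I-W)$,\quad $\hat X^{k+1}\leftarrow\hat Y^k$\;
\For{$\lceil7/\delta\rceil$ rounds}{each node $i$ sends $Q(x_i^{k+1}-\hat x_i^{k+1})$, and this message is added to $\hat x_i^{k+1}$\;}
}
$\mathsf X\leftarrow\mathsf X^{K_g}$\;}
\Return $\mathsf X$\;
\end{algorithm}

\begin{lemma}\label{lem:gossip}
Under Assumptions \ref{as:W} and \ref{as:Q}, Algorithm~\ref{alg:gossip} uses $\Oh(\log(1/q)/(\delta\sqrt\rho))$ rounds, preserves $\bar X$, and satisfies $\E|\Gossip(\mathsf X)|^2\le q|\mathsf X|^2$.
\end{lemma}

The main procedure is Algorithm~\ref{alg:main}. It is run after multiplying $h_i$, $r$ and $g_i$ by $\ell/L$, where $\ell$ is a small absolute constant. For arrays we put $G(\Theta,\Lambda)=\frac1m\sum_ig_i(\theta_i,\lambda_i)$, and we define $H$ in the same way from the $h_i$. Their gradients are the arrays of local gradients, and $\nabla^{(n)}$ denotes an estimate from $n$ fresh samples per node. Projections $\mathcal P$ and the map $\nabla r$ act column by column.

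An epoch approximates a proximal step for $\Phi$ around a center $C$ by accelerated ascent in the dual variable $\mathsf L=(\Lambda,\hat\Lambda)$. The variables $\mathsf A$ and $\mathsf B$ track the network averages of the primal update $a$ and of the dual gradient $b$. The disagreement $V^\perp$ serves as a Lagrange multiplier for primal consensus. The variable $\mathsf M$ tracks $\bar V$, so that $V-M$ is a local estimate of $V^\perp$.

\begin{algorithm}[h]\small\DontPrintSemicolon
\caption{Accelerated Communication-Efficient GDA (ACE-GDA)}\label{alg:main}
\KwIn{step size $\eta$, penalty $\chi\in[1,m]$, integers $K,N,J$, batch sizes $n_0,\dots,n_J$, gossip accuracy $q$.}
$C,\Theta^{-1},a^{-1}\leftarrow\theta^0$,\quad $\mathsf A^{-1}\leftarrow(\theta^0,\theta^0)$,\quad $\mathsf L^0\leftarrow(\lambda^0,\lambda^0)$,\quad $b^{-1},\mathsf B^{-1},V^0,\mathsf M^0\leftarrow0$\;
draw $j^*$ uniformly from $\{0,\dots,N-1\}$, using a common seed\;
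\lFor{$j^*$ epochs}{$C\leftarrow\mathrm{Epoch}(C,n_0)$}
\lFor{$j=1,\dots,J$}{$\Theta^\out\leftarrow\mathrm{Epoch}(C,n_j)$}
\KwOut{the network average $\theta_o=\bar\Theta^\out$.}
\BlankLine
\textbf{Procedure} $\mathrm{Epoch}(C,n)$, started from the latest values of all variables:\;
\For{$k=0,\dots,K-1$}{
$\check\Lambda^k\leftarrow\mathcal P_\Y(\tilde\Lambda^k)$\;
$a^k\leftarrow C-\nabla^{(n)}_\Theta G(\Theta^{k-1},\check\Lambda^k)-\chi(\tilde V^k-\tilde M^k)$\;
$\mathsf A^k\leftarrow\Gossip(\mathsf A^{k-1}+(a^k-a^{k-1}))$,\quad $\Theta^k\leftarrow A^k+(a^k-A^k)/\chi$\tcp*{primal step}
$b^k\leftarrow\nabla^{(n)}_\Lambda H(\Theta^k,\check\Lambda^k)$,\quad $\mathsf B^k\leftarrow\Gossip(\mathsf B^{k-1}+(b^k-b^{k-1}))$\;
$P^k\leftarrow t_k\tilde\Lambda^k-(t_k-1)\Lambda^k+t_k\eta(B^k+\nabla r(\check\Lambda^k))$\;
$\Lambda^{k+1/2}\leftarrow(1-t_k^{-1})\Lambda^k+t_k^{-1}\mathcal P_\Y(P^k)$\tcp*{dual step}
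$\mathsf L^{k+1}\leftarrow\Gossip(\tilde{\mathsf L}^k+(\Lambda^{k+1/2}-\tilde\Lambda^k))$\;
$V^{k+1}\leftarrow\tilde V^k+\eta\Theta^k$\tcp*{multiplier step}
$\mathsf M^{k+1}\leftarrow\Gossip(\tilde{\mathsf M}^k+\eta\mathsf A^k+\eta(\Theta^k-A^k))$\;
}
\Return $\Theta^\out=t_{K-1}^{-2}\sum_{k<K}t_k\Theta^k$\;
\end{algorithm}

\subsection{Comparison with existing algorithms}

AD-GDA and DREAM use a primal step that is smaller than the dual one by a factor of order $\kappa^2$. ACE-GDA instead makes a full proximal step every $\Oh(\sqrt\kappa)$ iterations. One could also simulate a centralized accelerated method by accurate gossip. However, primal disagreement causes a first-order error in the dual gradient, which momentum amplifies, so a direct analysis needs a gossip accuracy that is polynomial in $1/\kappa$. We avoid this by accelerating the multiplier together with $\lambda$. Primal disagreement then becomes part of an exact gradient, and all consensus errors enter quadratically. The penalty $\chi$ reduces the effective variance to $\Oh(\sigma^2/\chi)$ at the cost of a factor $\log(1+\chi)$ in communication.

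\subsection{Non-convex Loss Function}

In the rescaled units, define
\[
\varphi_C(\theta)=\Phi(\theta)+\tfrac12\norm\theta^2-\ip{\bar C}\theta,\qquad
\Gap_C(\Theta)=\varphi_C(\bar\Theta)-\varphi_C(\theta_C)+\norm{\Theta-\theta_C}^2,
\]
where $\theta_C$ minimizes $\varphi_C$. The potential $R_C\ge0$, defined in \eqref{eq:R}, measures how far the stored variables are from the solution of this proximal problem. The central estimate is that one epoch contracts it.

\begin{lemma}\label{lem:epoch}
Under Assumptions \ref{as:W}--\ref{as:o}, there are absolute constants $\ell,\eta,c_0>0$ with the following property. Let $q=\ell^2/\chi^2$ and $K\ge c_0\sqrt\kappa$, and let $R_C$ and $R_C^+$ be the potentials before and after $\mathrm{Epoch}(C,n)$. Then, in the rescaled units and conditionally on the past,
\[
\E\big[\Gap_C(\Theta^\out)+\mu R_C^+\big]\lesssim\frac{R_C}{K^2}+\frac{K\sigma^2}{\chi n}.
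\]
\end{lemma}

The gossip accuracy in this lemma does not depend on $\kappa$, $\rho$ or $\epsilon$. We now return to the original units and write $v=\sqrt\kappa\,\sigma^2/\epsilon^2$ for the noise level.

\begin{theorem}\label{thm:up}
Let Assumptions \ref{as:W}--\ref{as:o} hold, and let $\epsilon>0$ and $\chi\in[1,m]$. Run Algorithm~\ref{alg:main} with $\ell,\eta,q$ as in Lemma~\ref{lem:epoch} and
\[
K=\lceil c_1\sqrt\kappa\rceil,\quad N=\lceil L\Delta/\epsilon^2\rceil,\quad J=\lceil\log_2(2\kappa)\rceil,\quad n_j=1+\lfloor2^jv/\chi\rfloor,
\]
where $c_1$ is a sufficiently large absolute constant. Then $\E\norm{\nabla\Phi(\theta_o)}^2=\Oh(\epsilon^2)$. The numbers of communication rounds and of oracle calls per node are, respectively,
\[
\Oh\Big(\frac{\sqrt\kappa\,\log(1+\chi)}{\delta\sqrt\rho}\Big(\frac{L\Delta}{\epsilon^2}+\log2\kappa\Big)\Big)
\quad\text{and}\quad
\Oh\Big(\sqrt\kappa\Big(\frac{L\Delta}{\epsilon^2}+\log2\kappa\Big)+\frac{\kappa L\Delta\sigma^2}{\chi\epsilon^4}+\frac{\kappa^2\sigma^2}{\chi\epsilon^2}\Big).
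\]
\end{theorem}

With exact gradients we take $\chi=1$, and for linear speed-up we take $\chi=m$. To compare with \eqref{eq:old}, let a \emph{step} consist of at most one oracle call per node followed by one round. For $\chi=m$ and any budget $T$ above a constant times $\sqrt\kappa\log(2\kappa)\log(1+m)/(\delta\sqrt\rho)$ steps, solving for $\epsilon$ gives
\[
\E\norm{\nabla\Phi(\theta_o)}^2=\Oh\Big(\sigma\sqrt{\frac{\kappa L\Delta}{mT}}+\frac{\kappa^2\sigma^2}{mT}+\frac{\sqrt\kappa\,L\Delta\log(1+m)}{\delta\sqrt\rho\,T}\Big).
\]
If $\epsilon^2\le L\Delta/\kappa$, the choice $\chi=\min\{m,1+\delta\sqrt\rho\,v\}$ gives $v/\chi\le v/m+1/(\delta\sqrt\rho)$. The number of steps is then
\begin{equation}\label{eq:upT}
T=\Oh\Big(\frac{\sqrt\kappa\,L\Delta}{\epsilon^2}\Big[\frac vm+\frac{\log(2+\delta\sqrt\rho\,v)}{\delta\sqrt\rho}\Big]\Big).
\end{equation}

Two special cases are worth noting. When $\Y$ is a point we may take $\kappa=1$, and \eqref{eq:upT} answers the question of \citet{motef} affirmatively. When $m=1$, the oracle bound has the three polynomial terms of \citet{wu} without their multiplicative logarithms.

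The last two terms of \eqref{eq:Delta} can be traded for a logarithmic number of preliminary epochs with fixed center. Indeed, each such epoch divides the expected value of $\mu R_C$ by four, up to the noise term.

\subsection{Lower Bound}

An algorithm started at the origin is \emph{zero-respecting} if every query and message of a node is supported on coordinates that were non-zero in a gradient or message it has already received. Its output may use any coordinate seen by any node. ACE-GDA is zero-respecting when $r=0$ and $\Y$ is a box containing the origin.

Fix a family of 3-regular graphs whose Laplacian spectral gaps are bounded below by an absolute constant. A \emph{subdivided expander} is obtained from one of them by replacing each edge with a path of length $\tau\ge1$. We give it the matrix $W=I-\mathcal L/6$, where $\mathcal L$ is its Laplacian. Its spectral gap is $\rho\asymp\tau^{-2}$, so every order of magnitude of $\rho$ occurs.

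\begin{theorem}\label{thm:low}
There is an absolute constant $c_2$ such that the following holds for $\kappa\ge c_2$, $L\Delta\ge c_2\epsilon^2$, $\sigma\ge0$ and $\delta\in(0,1]$. Suppose the network contains two sets of at least $m/8$ nodes at distance $d_{\mathcal G}\ge1$. Then there is an instance satisfying Assumptions \ref{as:Q}--\ref{as:o} and \eqref{eq:Delta}, with $r=0$ and $\Y$ a box, on which every zero-respecting algorithm achieving $\E\norm{\nabla\Phi(\theta_o)}^2\le\epsilon^2$ in $T$ steps has
\begin{equation}\label{eq:low1}
T=\Omega\Big(\frac{\sqrt\kappa\,L\Delta}{\epsilon^2}\Big[\frac vm+\frac{d_{\mathcal G}}\delta\Big]\Big).
\end{equation}
On a subdivided expander with $c_2\log m\le\sqrt\kappa L\Delta/\epsilon^2$, there is such an instance with
\begin{equation}\label{eq:low2}
T=\Omega\Big(\frac{\sqrt\kappa\,L\Delta}{\epsilon^2}\Big[\frac vm+\frac{\log(2+\delta\rho\,v)}{\delta\sqrt\rho}\Big]\Big).
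\end{equation}
\end{theorem}

The bounds \eqref{eq:upT} and \eqref{eq:low2} agree up to an absolute constant if $v\le1/(\delta\sqrt\rho)$, which includes exact gradients, and also if $v\ge1/(\delta\rho^2)$. In between they differ by at most a factor $\Oh(\log(2/\rho))$. On rings and square tori with uniform weights, \eqref{eq:low1} applies with $d_{\mathcal G}\asymp\rho^{-1/2}$.

\section{Conclusion}

We showed that distributionally robust decentralized learning with compressed messages can be accelerated in the condition number and in the spectral gap at once, while keeping linear speed-up in the number of nodes. Several questions remain. The lower bounds concern the general class \eqref{eq:prob}, and the linear coupling of the robust objective may allow faster methods. Our guarantee uses the total variance, whereas \citet{sapd} obtain a milder dependence on the primal variance on one machine. We have not addressed optimality gaps for convex losses, optimized the constants, or tested the algorithm experimentally.

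\appendix
\section{Appendix}

\subsection{Useful inequalities}

\begin{proposition}[{\citealp[Theorem 2.1.5]{nesterov}}]\label{p:coco}
If $f$ is concave and $L$-smooth on a Euclidean space, then
$f(x)+\ip{\nabla f(x)}{y-x}-f(y)\ge\norm{\nabla f(x)-\nabla f(y)}^2/(2L)$.
\end{proposition}

\begin{proposition}[{\citealp[Lemma 4.3]{lingda}}]\label{p:danskin}
Under Assumption~\ref{as:g}, the function $\Phi$ is $2\kappa L$-smooth and $\nabla\Phi(\theta)=\nabla_\theta g(\theta,\lambda^*(\theta))$.
\end{proposition}
The cited lemma assumes that $\Y$ is bounded. Strong concavity makes $\lambda^*$ bounded on bounded sets, so the general case follows by intersecting $\Y$ with a large ball.

\begin{proposition}\label{p:mom}
We have $t_0=1$, $\frac12\le t_{k+1}-t_k\le1$, $\beta_0=\beta_1=0$, $0\le\beta_k\le1$ and $\sum_{k<K}t_k=t_{K-1}^2$. For any sequence $X^k$, put $Z^k=t_k\tilde X^k-(t_k-1)X^k$. Then $Z^0=X^0$,
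\[
Z^{k+1}=t_kX^{k+1}-(t_k-1)X^k=Z^k+t_k(X^{k+1}-\tilde X^k),
\]
and every affine function $l$ satisfies $t_kl(Z^{k+1})=t_k^2l(X^{k+1})-t_{k-1}^2l(X^k)$.
\end{proposition}
\begin{proof}
Use $t_k=\frac12+(\frac14+t_{k-1}^2)^{1/2}$, $t_{k+1}\beta_{k+1}=t_k-1$ and $t_k(t_k-1)=t_{k-1}^2$.
\end{proof}

\begin{proposition}\label{p:proj}
If $Z=\mathcal P_\Y(P)$ and $\lambda\in\Y$, then $\ip{\bar P-\bar Z}{\lambda-\bar Z}\le\frac14\norm{P^\perp}^2$ and $\norm{Z^\perp}\le\norm{P^\perp}$.
\end{proposition}
\begin{proof}
The projection inequalities give
$0\ge\ip{P-Z}{\lambda-Z}=\ip{\bar P-\bar Z}{\lambda-\bar Z}-\ip{P^\perp-Z^\perp}{Z^\perp}$,
and the last inner product is at most $\frac14\norm{P^\perp}^2$. Moreover, $\norm{Z^\perp}\le\norm{Z-\mathcal P_\Y(\bar P)}\le\norm{P^\perp}$.
\end{proof}

\paragraph{Consensus inequality: proof of Lemma~\ref{lem:gossip}.}
The average is preserved because $W$ is doubly stochastic, and the number of rounds is immediate. It suffices to show that one pass halves $\E|\mathsf X|^2$.

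Let $f(X)=\frac14\ip X{X(I-W)}$. This function is convex and $1$-smooth, it vanishes at $\bar X$, and $f(X)\ge\frac\rho4\norm{X^\perp}^2$. The update reads $X^{k+1}=Y^k-\frac14\nabla f(\hat Y^k)$. Let $l_k$ be the linearization of $f$ at $\hat Y^k$ and let $R^k=X^{k+1}-\hat Y^k$. Since $l_k(\bar X)\le0$, Proposition~\ref{p:mom} gives
\begin{align*}
t_k^2l_k(X^{k+1})-t_{k-1}^2l_k(X^k)&\le t_k\ip{\nabla f(\hat Y^k)}{Z^{k+1}-\bar X}=4\ip{Z^k-Z^{k+1}}{Z^{k+1}-\bar X}\\
&=2\norm{Z^k-\bar X}^2-2\norm{Z^{k+1}-\bar X}^2-2t_k^2\norm{X^{k+1}-Y^k}^2 .
\end{align*}
We also have $l_k(X^k)\le f(X^k)$, $l_k(X^{k+1})\ge f(X^{k+1})-\frac12\norm{R^k}^2$ and $2\norm{X^{k+1}-Y^k}^2\ge\norm{R^k}^2-2\norm{Y^k-\hat Y^k}^2$. Summing over $k<K_g$ yields
\begin{equation}\label{eq:g1}
t_{K_g-1}^2f(X^{K_g})+\tfrac12\sum_kt_k^2\norm{R^k}^2\le2\norm{(X^0)^\perp}^2+2\sum_kt_k^2\norm{Y^k-\hat Y^k}^2 .
\end{equation}

Put $N^k=X^k-\hat X^k$. Assumption~\ref{as:Q}, applied $\lceil7/\delta\rceil$ times, gives $\E\norm{N^{k+1}}^2\le e^{-7}\E\norm{R^k}^2$. The difference $Y^k-\hat Y^k=(1+\beta_k)N^k-\beta_kN^{k-1}$ equals $N^k$ for $k\le1$. For $k\ge2$ its squared norm is at most $6\norm{N^k}^2+3\norm{N^{k-1}}^2$. Since $6t_{k+1}^2+3t_{k+2}^2\le51t_k^2$,
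\[
\sum_kt_k^2\E\norm{Y^k-\hat Y^k}^2\le\norm{N^0}^2+51e^{-7}\sum_kt_k^2\E\norm{R^k}^2 .
\]
As $102e^{-7}<\frac14$, inequality \eqref{eq:g1} implies
$t_{K_g-1}^2\E[f(X^{K_g})+\frac14\norm{R^{K_g-1}}^2]\le2|\mathsf X^0|^2$.
The expectation is at least $\frac\rho4\E|\mathsf X^{K_g}|^2$, and $t_{K_g-1}^2\ge16/\rho$. Hence $\E|\mathsf X^{K_g}|^2\le\frac12|\mathsf X^0|^2$.\qed

\subsection{Proof of Theorem~\ref{thm:up}: Non-convex case}

We work in the rescaled units, in which $\mu,\sigma,\Delta,\epsilon$ are multiplied by $\ell/L$. The smoothness constant is then $\ell\le\frac12$, and $\mu=\ell/\kappa$. We also take $\eta\le1$. All iterates have finite second moments, by induction from Assumptions \ref{as:Q}--\ref{as:o}. We first derive the theorem from Lemmas~\ref{lem:epoch} and~\ref{lem:center}, which are proved below.

Since $j^*$ is independent of the samples and compressors, we may analyze a run with $N$ epochs of the first kind and centers $C_0,\dots,C_N$. For epoch $j$ put
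\[
x_j=\mu\E R_{C_j},\qquad y_j=\E\norm{C_j-\theta_{C_j}}^2,\qquad \gamma_j=\E[\Gap_{C_j}(C_{j+1})+\mu R_{C_j}^+].
\]
Lemma~\ref{lem:epoch} gives $\gamma_j\lesssim x_j/(\mu K^2)+K\sigma^2/(\chi n_0)$. Lemma~\ref{lem:center} gives $x_0\lesssim\Delta$. It also gives $x_{j+1}\lesssim\gamma_j+y_j$, because $\E\norm{C_{j+1}-C_j}^2\le2\gamma_j+2y_j$.

The minimum in $\Psi(C)=\min_\theta\{\Phi(\theta)+\frac12\norm{\theta-C}^2\}$ is attained at $\theta_C$. Using $\theta_{C_j}$ as a candidate for $\Psi(C_{j+1})$ gives $\E\Psi(C_{j+1})\le\E\Psi(C_j)-\frac12y_j+\frac12\gamma_j$. Since $\Psi(C_0)\le\Phi(\theta^0)$ and $\Psi\ge\inf\Phi$, we obtain $\sum_{j<N}y_j\le2\Delta+\sum_{j<N}\gamma_j$. Therefore
\[
\sum_{j<N}(x_j+y_j)\lesssim\Delta+\frac1{\mu K^2}\sum_{j<N}x_j+\frac{NK\sigma^2}{\chi n_0}.
\]
We have $\mu K^2\ge\ell c_1^2$. Fix $c_1\ge c_0$ so large that the middle term can be absorbed, and that the first term in Lemma~\ref{lem:epoch}, with its constant, is at most $\mu R_C/4$. Our parameters satisfy $\Delta/N\lesssim\epsilon^2$ and $K\sigma^2/(\chi n_j)\lesssim2^{-j}\epsilon^2$. Thus, for $C=C_{j^*}$,
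\[
\E[\mu R_C+\norm{C-\theta_C}^2]\lesssim\epsilon^2 .
\]

Let $\gamma'_j=\E[\Gap_C(\Theta^\out)+\mu R_C^+]$ after the $j$-th epoch of the second kind, and let $\gamma_0'=\mu\E R_C$. Then $\gamma_j'\le\gamma_{j-1}'/4+\Oh(2^{-j}\epsilon^2)$, so $\gamma_J'\lesssim2^{-J}\epsilon^2\le\epsilon^2/\kappa$. By Proposition~\ref{p:danskin}, $\varphi_C$ is $\Oh(\kappa)$-smooth, so $\norm{\nabla\varphi_C(\theta_o)}^2\lesssim\kappa\Gap_C(\Theta^\out)$. The identity
\[
\nabla\Phi(\theta_o)=\nabla\varphi_C(\theta_o)+(\bar C-\theta_C)+(\theta_C-\theta_o)
\]
now gives $\E\norm{\nabla\Phi(\theta_o)}^2\lesssim\epsilon^2$.

There are at most $4K(N+J)$ gossip calls, each of $\Oh(\log(1+\chi)/(\delta\sqrt\rho))$ rounds. The number of oracle calls per node is at most
$2K(Nn_0+\sum_{j=1}^Jn_j)\lesssim\sqrt\kappa(N+J)+\sqrt\kappa\,(v/\chi)(N+\kappa)$.
These are the stated bounds.\qed

\paragraph{The lifted problem.}
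Fix $C$. Let $s=\chi^{-1/2}$ and $DX=\bar X+sX^\perp$. The operator $D$ is self-adjoint, with $\norm D\le1$ and $\norm{D^{-1}}\le1/s$. Let $\mathcal W$ be the set of pairs $w=(\lambda,U)$ in which $\lambda\in\Y$ and $U$ is a primal array with $\bar U=0$. Define
\[
F(\Xi,w)=G(D\Xi,\lambda)+\tfrac12\norm\Xi^2+\ip{U-DC}\Xi,\qquad \psi(w)=\min_\Xi F(\Xi,w),
\]
and let $\Xi(w)$ be the minimizer. Since $F(\cdot,w)$ is $\frac12$-strongly convex and $2$-smooth,
\begin{equation}\label{eq:sc}
\tfrac14\norm{\Xi-\Xi(w)}^2\le F(\Xi,w)-\psi(w)\le\norm{\Xi-\Xi(w)}^2\le4\norm{\nabla_\Xi F(\Xi,w)}^2 .
\end{equation}
For $\theta\in\R^d$ put $w[\theta]=\big(\lambda^*(\theta),\,s(C-\nabla_\Theta G(\theta,\lambda^*(\theta)))^\perp\big)$. Write $w^*=(\lambda^*,U^*)=w[\theta_C]$ and $\varphi^*=\varphi_C(\theta_C)$.

\begin{lemma}\label{lem:lift}
For all $\Xi$, $\theta$ and $w\in\mathcal W$:
\begin{enumerate}
\item[(a)] $F(\Xi,w[\bar\Xi])\ge\varphi_C(\bar\Xi)+\frac14\norm{\Xi^\perp}^2$;
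\item[(b)] $\norm{\theta-\theta_C}^2+\mu\norm{w[\theta]-w^*}^2\lesssim\varphi_C(\theta)-\varphi^*$;
\item[(c)] $\mu\norm{w-w^*}^2\lesssim\varphi^*-\psi(w)$.
\end{enumerate}
\end{lemma}
\begin{proof}
On a constant array $\theta$ we have $F(\theta,w)=g(\theta,\lambda)+\frac12\norm\theta^2-\ip{\bar C}\theta$, which does not depend on $U$. Hence $F(\theta,w[\theta])=\varphi_C(\theta)$. By Proposition~\ref{p:danskin} and the definition of $w[\theta]$, the gradient $\nabla_\Xi F(\theta,w[\theta])$ is the constant array $\nabla\varphi_C(\theta)$. Strong convexity around $\theta=\bar\Xi$ gives (a). It also follows that $\Xi(w^*)=\theta_C$ and $\psi(w^*)=\varphi^*$.

Strong concavity and \eqref{eq:sc} give
\[
\varphi_C(\theta)\ge F(\theta,w^*)+\tfrac\mu2\norm{\lambda^*(\theta)-\lambda^*}^2\ge\varphi^*+\tfrac14\norm{\theta-\theta_C}^2+\tfrac\mu2\norm{\lambda^*(\theta)-\lambda^*}^2 .
\]
This implies (b), because $\nabla_\Theta G$ is $\ell$-Lipschitz and $\mu\le1$. Similarly,
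\[
\psi(w)\le F(\theta_C,w)-\tfrac14\norm{\theta_C-\Xi(w)}^2\le\varphi^*-\tfrac\mu2\norm{\lambda-\lambda^*}^2-\tfrac14\norm{\theta_C-\Xi(w)}^2 .
\]
Subtracting the equations $\nabla_\Xi F(\Xi(w),w)=0$ and $\nabla_\Xi F(\theta_C,w^*)=0$ gives $\norm{U-U^*}\le2\norm{\Xi(w)-\theta_C}+\norm{\lambda-\lambda^*}$. This proves (c).
\end{proof}

\paragraph{The potential.}
With the iterates of an epoch we associate $\Xi^k=D^{-1}\Theta^k$ and $w^k=(\lambda^k,U^k)=(\bar\Lambda^k,(V^k)^\perp/s)$. For $k\ge-1$ let
\begin{align*}
\dist_k(w)&=\norm{\Xi^k-\Xi(w)}^2+s^2\norm{b^k-\nabla_\Lambda H(D\Xi(w),\lambda)}^2,\\
e_k&=\chi\big(|\mathsf A^k|^2+|\mathsf B^k|^2+|\mathsf L^{k+1}|^2+|\mathsf M^{k+1}|^2\big).
\end{align*}
The potentials before and after the epoch are
\begin{equation}\label{eq:R}
R_C=\norm{w^0-w^*}^2+\dist_{-1}(w^0)+e_{-1},\qquad R_C^+=\norm{w^K-w^*}^2+\dist_{K-1}(w^K)+e_{K-1}.
\end{equation}
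Thus $R_C^+$ is the initial potential of the next epoch when the center is unchanged.

\begin{lemma}\label{lem:center}
For the same stored variables and any two centers, $\mu R_{C'}\lesssim\mu R_C+\norm{C'-C}^2$. At initialization, $\mu R_C\lesssim\Delta$.
\end{lemma}
\begin{proof}
Changing the center shifts $\nabla_\Xi F$ by at most $\norm{C'-C}$. By \eqref{eq:sc}, $\Xi(w)$ moves by at most $2\norm{C'-C}$. The same holds for $\theta_C$, since $\varphi_C$ is a supremum of $\frac12$-strongly convex functions. Optimality of $\theta_{C'}$ then gives
\[
\varphi_C(\theta_{C'})-\varphi^*\le\ip{\bar C'-\bar C}{\theta_{C'}-\theta_C}\le2\norm{C'-C}^2 .
\]
By Lemma~\ref{lem:lift}(b), $\mu\norm{w[\theta_{C'}]-w^*}^2\lesssim\norm{C'-C}^2$. The new $w^*$ differs from $w[\theta_{C'}]$ by $(0,s(C'-C)^\perp)$. The first claim follows.

At initialization, $e_{-1}=0$, $w^0=(\lambda^0,0)$ and $\Xi^{-1}=C=\theta^0$. Put $G_0=\norm{\nabla H(\theta^0,\lambda^0)}$. Then $\norm{\nabla_\Xi F(\theta^0,w^0)}\le G_0$, so $\dist_{-1}(w^0)\lesssim G_0^2$. Also $\norm{w^0-w[\theta^0]}\lesssim\norm{\lambda^0-\lambda^*(\theta^0)}+G_0$. Finally, Lemma~\ref{lem:lift}(b) gives $\mu\norm{w[\theta^0]-w^*}^2\lesssim\varphi_C(\theta^0)-\varphi^*\le\Phi(\theta^0)-\inf\Phi$. Now apply \eqref{eq:Delta}.
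\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:epoch}]
We condition on the start of the epoch. Until $\ell$ and $\eta$ are fixed in Step 5, hidden constants do not depend on them. With $e_{-2}=0$, put
\begin{gather*}
\nu=\frac{\sigma^2}{\chi n},\qquad I_0=R_C+K^3\nu,\qquad E_k=e_k+e_{k-1}+e_{k-2},\qquad u^k=w^{k+1}-\tilde w^k,\\
\pi_k=\norm{\Xi^k-\Xi^{k-1}}^2+s^2\norm{b^k-b^{k-1}}^2,\qquad z^k=t_k\tilde w^k-(t_k-1)w^k .
\end{gather*}

\emph{Step 1: invariants.}
Gossip preserves averages, so $\bar A^k=\bar a^k$, $\bar B^k=\bar b^k$ and $\bar M^k=\bar V^k$. Consequently
\begin{equation}\label{eq:inv}
\Xi^k=Da^k+\frac{1-s^2}s(A^k)^\perp,\qquad \chi D(\tilde V^k-\tilde M^k)=\tilde U^k-\frac{(\tilde M^k)^\perp}s,\qquad U^{k+1}=\tilde U^k+\eta(\Xi^k)^\perp .
\end{equation}
The first identity also holds for $k=-1$. By Proposition~\ref{p:mom}, the $\lambda$-component $z_\lambda^{k+1}$ of $z^{k+1}$ is the average of $\mathcal P_\Y(P^k)$, so it lies in $\Y$. The points $\tilde\lambda^k$ and $\lambda^{k+1}$ are convex combinations of $\lambda^k$ with $z_\lambda^k$ and $z_\lambda^{k+1}$, respectively. By induction all these points lie in $\Y$. Since $\nabla r$ is $2\ell$-Lipschitz on $\Y$, we obtain
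\begin{equation}\label{eq:small}
\norm{\check\Lambda^k-\tilde\lambda^k}^2\le\norm{(\tilde\Lambda^k)^\perp}^2\lesssim E_k,\qquad \norm{(P^k)^\perp}^2\lesssim t_k^2E_k .
\end{equation}

\emph{Step 2: an affine upper model of $\psi$.}
For $w=(\lambda,U)\in\mathcal W$ define
\[
l_k(w)=F(\Xi^k,w)+\big[G(\Theta^k,\check\Lambda^k)+\ip{\nabla_\Lambda G(\Theta^k,\check\Lambda^k)}{\lambda-\check\Lambda^k}-G(\Theta^k,\lambda)\big],\qquad\Gamma_k(w)=l_k(w)-\psi(w).
\]
The function $l_k$ is affine. Its $\lambda$-gradient is the average of $\nabla_\Lambda G(\Theta^k,\check\Lambda^k)$, and its $U$-gradient is $(\Xi^k)^\perp$. The bracket is at most $\frac\ell2\norm{\lambda-\check\Lambda^k}^2$. By concavity of $r$ and Proposition~\ref{p:coco}, it is at least $\norm{\nabla_\Lambda H(\Theta^k,\check\Lambda^k)-\nabla_\Lambda H(\Theta^k,\lambda)}^2/(2\ell)$. Together with \eqref{eq:sc}, this shows that $\Gamma_k\ge0$ and
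\begin{equation}\label{eq:dist}
\dist_k(w)\lesssim\Gamma_k(w)+s^2\norm{b^k-\nabla_\Lambda H(\Theta^k,\check\Lambda^k)}^2 .
\end{equation}
The last term has expectation at most $\nu$.

For an upper bound on $\Gamma_k$, insert the definition of $a^k$ in \eqref{eq:inv} to get
\[
\nabla_\Xi F(\Xi^k,w)=D\big[\nabla_\Theta G(\Theta^k,\lambda)-\nabla_\Theta^{(n)}G(\Theta^{k-1},\check\Lambda^k)\big]+U-\tilde U^k+\frac{(\tilde M^k)^\perp+(1-s^2)(A^k)^\perp}s .
\]
The sampling error $\xi$ in this formula is conditionally centered and independent across nodes. Hence $\E\norm{D\xi}^2\le(m^{-1}+s^2)\sigma^2/n\le2\nu$, where we used $\chi\le m$. From \eqref{eq:sc} and \eqref{eq:small}, every possibly random $w\in\mathcal W$ satisfies
\begin{equation}\label{eq:over}
\E\Gamma_k(w)\lesssim\E\big[\norm{w-\tilde w^k}^2+\ell^2\pi_k+E_k\big]+\nu .
\end{equation}

\emph{Step 3: the gossip inputs.}
Each of the four inputs at iteration $k$ is a shared variable of squared seminorm $\Oh(E_k)$ plus an array. By \eqref{eq:inv}, \eqref{eq:small} and Proposition~\ref{p:proj}, these arrays satisfy
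\begin{align*}
\norm{a^k-a^{k-1}}^2&\lesssim\chi(\pi_k+E_k),&\norm{b^k-b^{k-1}}^2&\le\chi\pi_k,\\
\norm{\Lambda^{k+1/2}-\tilde\Lambda^k}^2&\lesssim\norm{u^k}^2+E_k,&\eta^2\norm{\Theta^k-A^k}^2&\lesssim\norm{u^k}^2+E_k .
\end{align*}
The third array has average $\lambda^{k+1}-\tilde\lambda^k$, and the fourth equals $s(U^{k+1}-\tilde U^k)-\eta(A^k)^\perp$. Lemma~\ref{lem:gossip} and $q\chi^2=\ell^2$ give
\begin{equation}\label{eq:cons}
\E e_k\lesssim\ell^2\,\E\big[\pi_k+\norm{u^k}^2+E_k\big].
\end{equation}

\emph{Step 4: summing the errors.}
With all sums taken over $0\le k<K$, define
\begin{gather*}
S_u=\sum t_k^2\E\norm{u^k}^2,\qquad S_\pi=\sum t_k^2\E\pi_k,\qquad S_E=\sum t_k^2\E E_k,\\
S_-=\sum t_{k-1}^2\E\Gamma_k(w^k),\qquad S_+=\E\Gamma_0(w^0)+\sum t_k^2\E\Gamma_k(w^{k+1}).
\end{gather*}
We use $t_{k+1}\le2t_k$ and $\sum t_k^2\le K^3$. Apply \eqref{eq:over} with $w=w^{k+1}$, and once more with $k=0$ and $w=w^0=\tilde w^0$. Next, combine $\pi_k\le2\dist_k(w^k)+2\dist_{k-1}(w^k)$ with \eqref{eq:dist}. Finally, sum \eqref{eq:cons}. This gives, in the same order,
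\[
S_+\lesssim S_u+\ell^2S_\pi+S_E+I_0,\qquad S_\pi\lesssim S_-+S_++I_0,\qquad S_E\lesssim\ell^2(S_\pi+S_u+S_E)+I_0 .
\]
If $\ell$ is below an absolute constant, the third inequality gives $S_E\lesssim\ell^2(S_\pi+S_u)+I_0$. The first two then give $S_\pi\lesssim S_-+S_u+I_0$. Substituting back,
\begin{equation}\label{eq:sums}
S_+\lesssim S_u+\ell^2S_-+I_0,\qquad S_E\lesssim\ell^2(S_-+S_u)+I_0 .
\end{equation}

\emph{Step 5: the accelerated estimate.}
Let $\zeta_k$ be the average of $b^k-\nabla_\Lambda H(\Theta^k,\check\Lambda^k)$. These vectors are martingale differences with $\E\norm{\zeta_k}^2\le\sigma^2/(mn)\le\nu$. We have $\bar P^k=z_\lambda^k+t_k\eta(\nabla_\lambda l_k+\zeta_k)$ and, by \eqref{eq:inv}, $z_U^{k+1}=z_U^k+t_k\eta\nabla_Ul_k$. Proposition~\ref{p:proj} therefore shows that, simultaneously for all $w\in\mathcal W$,
\[
t_k[l_k(w)-l_k(z^{k+1})]\le\frac{\norm{w-z^k}^2-\norm{w-z^{k+1}}^2-t_k^2\norm{u^k}^2}{2\eta}+\frac{\norm{(P^k)^\perp}^2}{4\eta}+t_k\ip{\zeta_k}{z_\lambda^{k+1}-\lambda}.
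\]
We sum this over $k$. Put $\Xi^\out=D^{-1}\Theta^\out$. Convexity of $F(\cdot,w)$ and Proposition~\ref{p:mom} give
\begin{align*}
\sum t_kl_k(w)&\ge t_{K-1}^2F(\Xi^\out,w),\\
\sum t_kl_k(z^{k+1})&=t_{K-1}^2\psi(w^K)+\sum t_k^2\Gamma_k(w^{k+1})-\sum t_{k-1}^2\Gamma_k(w^k).
\end{align*}
The noise terms add up to
\[
\sum t_k\ip{\zeta_k}{z_\lambda^k-\lambda^*}+\sum t_k^2\ip{\zeta_k}{u_\lambda^k}+\Big\langle\sum t_k\zeta_k,\lambda^*-\lambda\Big\rangle .
\]
The first sum has mean zero. By Young's inequality and orthogonality of the $\zeta_k$, the other two terms have expectation at most $\frac12S_u+K^3\nu+\frac12\E\norm{w-w^*}^2$, even when $w$ is random.

Choose $w=w[\bar\Theta^\out]$ and let $\mathcal Q=F(\Xi^\out,w)-\psi(w^K)$. By Lemma~\ref{lem:lift}(a),
\[
\mathcal Q\ge[\varphi_C(\bar\Theta^\out)-\varphi^*]+\tfrac14\norm{(\Xi^\out)^\perp}^2+[\varphi^*-\psi(w^K)].
\]
Parts (b) and (c) of that lemma then give
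\begin{equation}\label{eq:Q}
\Gap_C(\Theta^\out)+\mu\norm{w-w^*}^2+\mu\norm{w^K-w^*}^2\lesssim\mathcal Q .
\end{equation}
Now collect the bounds of this step, using \eqref{eq:small}, \eqref{eq:sums} and $\norm{w-z^0}^2\le2R_C+2\norm{w-w^*}^2$. For a constant $c\ge1$ independent of $\ell$ and $\eta$,
\[
t_{K-1}^2\E\mathcal Q+S_-+\frac{S_u}{2\eta}\le cS_u+\frac{c\ell^2}\eta(S_-+S_u)+\frac c\eta\Big(I_0+\frac{\E\mathcal Q}\mu\Big).
\]
Fix $\eta=1/(8c)$. Then fix $\ell$ with $\ell^2\le\eta/(8c)$ and small enough for Step 4. Finally, since $t_{K-1}\ge K/2$ and $\mu=\ell/\kappa$, we can fix $c_0$ so that $K\ge c_0\sqrt\kappa$ implies $t_{K-1}^2\ge2c/(\eta\mu)$. Every term on the right except the one with $I_0$ is now absorbed, and
\[
K^2\E\mathcal Q+S_-+S_u\lesssim I_0 .
\]
By \eqref{eq:sums}, also $S_++S_E\lesssim I_0$. The terms $k=K-1$ of these two sums, together with \eqref{eq:dist}, give $K^2\E[\dist_{K-1}(w^K)+e_{K-1}]\lesssim I_0$. With \eqref{eq:Q} and $\mu\le1$, we conclude that $\E[\Gap_C(\Theta^\out)+\mu R_C^+]\lesssim I_0/K^2=R_C/K^2+K\nu$.
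\end{proof}

\subsection{Proof of Theorem~\ref{thm:low}: Lower bound}

The instance combines a non-convex chain \citep{carmon}, dual paths and separable corrections \citep{zhang21,li,zhou}, clipping along the paths \citep{wgy}, Bernoulli oracles \citep{arjevani} and a compressor with shared randomness \citep{huang}. The additional argument is the counting of walks that produces the logarithm. Auxiliary symbols are local to this subsection.

\paragraph{The objective.}
Let $n,d\ge2$, $d'=(d-1)n$ and $\Y=[-5\sqrt n,5\sqrt n]^{d'}$. Write $\lambda=(y^1,\dots,y^{d-1})$ with $y^j\in\R^n$. Let $\omega$ be a fixed non-decreasing $C^2$ function that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let $\phi$ be the Huber function with $\phi(x)=x^2/2$ for $|x|\le3/\sqrt n$ and $|\phi'|=3/\sqrt n$ elsewhere.

Let $M$ be the Laplacian of the $n$-vertex path plus $n^{-2}I$, and let $u=M^{-1}e_1$. The entries of $u$ are non-negative, since $M$ is an M-matrix. Summing rows of $Mu=e_1$ gives $\sum_lu_l=n^2$ and $u_l-u_{l+1}=n^{-2}\sum_{k>l}u_k$. So $u$ is non-increasing with mean $n$, and $0\le u_l-u_{l+1}\le(n-l)/n$. Hence $u_1-u_n\le n/2$, which gives $a:=u_1/n\in[1,\frac32]$ and $b:=u_n/n\in[\frac12,1]$.

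With $\omega_j=\omega(\theta_j)$, $\alpha_j=\arctan\theta_j$ and $x_-=\max\{-x,0\}$, define
\begin{align*}
g(\theta,\lambda)&=\sum_{j<d}\Big[\frac{\omega_jy_1^j}{\sqrt n}-\sum_{l<n}\phi(y_l^j-y_{l+1}^j)-\frac{\alpha_{j+1}y_n^j}{\sqrt n}\Big]+g_0(\theta,\lambda),\\
g_0(\theta,\lambda)&=-\frac{\norm\lambda^2}{2n^2}-b\alpha_1+\frac12\sum_{j\le d}(\theta_j)_-^2-\sum_{j<d}\Big[\frac a2(\omega_j^2+\alpha_{j+1}^2)+2b\omega_j\Big].
\end{align*}
The point $y^j=M^{-1}(\omega_je_1-\alpha_{j+1}e_n)/\sqrt n$ has entries of modulus at most $\frac92\sqrt n$ and consecutive differences of modulus at most $3/\sqrt n$. It is therefore feasible, it lies where $\phi$ is quadratic, and it is stationary. By concavity it is the maximizer. Substituting it gives
\[
\Phi(\theta)=-b\alpha_1+\frac12\sum_{j\le d}(\theta_j)_-^2-b\sum_{j<d}\omega_j(2+\alpha_{j+1}).
\]
Thus $\Phi(0)-\inf\Phi\le4d$ and $\lambda^*(0)=0$. If $\theta_d=0$, let $j$ be the first index with $\theta_j<1$. Then
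\begin{equation}\label{eq:big}
\partial_j\Phi(\theta)\le-\frac b{1+\theta_j^2}-(\theta_j)_-\le-\frac14 .
\end{equation}

\paragraph{Local functions, oracle and compressor.}
Order the coordinates as $\theta_1,y^1_1,\dots,y^1_n,\theta_2,\dots,\theta_d$. The function $g-g_0$ is a sum of \emph{links}, where link $l$ involves coordinates $l$ and $l+1$. Assign the even links to one of the two node sets and the odd links to the other. A node in a set $\mathcal V$ holds $g_0$ plus $m/|\mathcal V|\le8$ times the links of that set. All other nodes hold $g_0$. These functions $g_i=h_i$ have average $g$, are $n^{-2}$-strongly concave in $\lambda$, and satisfy $\norm{\nabla g_i(0,0)}\le1$. Each coordinate occurs in at most two links, and $|y_l^j|/\sqrt n\le5$ on $\Y$. Hence the smoothness conditions of Assumption~\ref{as:g} hold with an absolute constant $L_0\ge1$.

The \emph{progress} of a vector is the index of its last non-zero coordinate, or $0$ for the zero vector. The gradient of a link vanishes when both its coordinates vanish. The function $g_0$ is separable, and its partial derivatives vanish at zero, except the one in $\theta_1$. So at a point of progress $l$, the gradient $\nabla g_i$ has progress at most $l+1$. For $l\ge1$, coordinate $l+1$ of this gradient can be non-zero only if node $i$ holds link $l$. If this coordinate is dual, its modulus is at most $24/\sqrt n$, and the oracle multiplies it by $\xi/p$ with $\xi\sim\mathrm{Bernoulli}(p)$. All other coordinates are exact. The coins $\xi$ are drawn independently in advance, one for each node and step.

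Replace $g_i$ by $(L\gamma^2/L_0)\,g_i(\cdot/\gamma)$ and $\Y$ by $\gamma\Y$, where $\gamma=8\epsilon L_0/L$. This multiplies gradients by $8\epsilon$. Choose
\[
n=\lfloor\sqrt{\kappa/L_0}\rfloor,\qquad d=\Big\lfloor\frac{L\Delta}{320L_0\epsilon^2}\Big\rfloor,\qquad \frac1p=1+\frac{n\sigma^2}{(192\epsilon)^2}.
\]
For $c_2$ large we have $n,d\ge2$, and Assumptions \ref{as:g}, \ref{as:o} and \eqref{eq:Delta} hold. Moreover $d'\asymp\sqrt\kappa L\Delta/\epsilon^2$ and $1/p\asymp1+v$.

Each round is \emph{open} with probability $\delta$, independently of everything else. At all nodes, $Q(x)=x$ in open rounds and $Q(x)=0$ in the others. This satisfies Assumption~\ref{as:Q}.

\paragraph{Proof of \eqref{eq:low1}.}
By \eqref{eq:big}, the gradient norm at the output is at least $2\epsilon$ unless some node has seen the last coordinate. A successful algorithm must therefore reach that coordinate with probability at least $3/4$.

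Consider the first time a node sees progress at least $l+1$, where $l\ge1$. One possibility is that it receives such a vector in an open round from a neighbor that had already reached this progress. Otherwise it queries a point of progress exactly $l$ and holds link $l$, and its coin equals $1$ if coordinate $l+1$ is dual. Tracing these events backwards from the last coordinate produces a walk on the network with two properties:
\begin{enumerate}
\item[(i)] it moves only in open rounds, by at most one edge per round, and it visits holders of the links $1,2,\dots,d+d'-1$ in this order;
\item[(ii)] it meets at least $d'$ distinct oracle coins equal to $1$.
\end{enumerate}
By (i) there are at least $d'd_{\mathcal G}$ open rounds. By (ii) at least $d'$ of the $mT$ coins equal $1$. Markov's inequality gives $\delta T\ge\frac34d'd_{\mathcal G}$ and $mTp\ge\frac34d'$, which proves \eqref{eq:low1}.

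\paragraph{Proof of \eqref{eq:low2}.}
By Lemma~\ref{lem:graph} below, \eqref{eq:low1} applies with $d_{\mathcal G}\gtrsim\tau\asymp\rho^{-1/2}$. Put $x=\delta/(\tau^2p)\asymp\delta\rho(1+v)$. If $x$ is bounded by an absolute constant, \eqref{eq:low2} follows from \eqref{eq:low1}. So let $x$ be large, put $h=\frac1{40}\ln x$, and suppose that $T\le hd'\tau/\delta$.

With probability at least $7/8$ there are at most $8\delta T$ open rounds. Condition on such an outcome of the compressor. Split time into at most $1+8hd'$ consecutive blocks, each containing at most $\tau$ open rounds. Call the vertices of the original expander \emph{hubs}. The \emph{itinerary} of a walk records a nearest hub at the start of each block, with ties broken by a fixed rule.

During a block, a walk satisfying (i) stays within distance $3\tau/2$ of the recorded hub, and this ball has at most $7\tau$ nodes. The next recorded hub is within distance $2\tau$, which leaves at most $10$ choices. Hence there are at most $m\,10^{8hd'}$ itineraries. Each one determines a set of at most $7\tau T$ coins that contains all the coins met by the walk. By a union bound, a walk satisfying (i) and (ii) exists with conditional probability at most
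\[
m\,10^{8hd'}\Big(\frac{7e\tau Tp}{d'}\Big)^{d'}\le m\Big(\frac{7eh}{\sqrt x}\Big)^{d'}\le m2^{-d'}\le\frac18 .
\]
The three inequalities use $10^{8h}\le\sqrt x$, the fact that $x$ is large, and the hypothesis on $\log m$. The last coordinate is thus reached with probability at most $1/4$, a contradiction. Therefore $T>d'\tau\ln x/(40\delta)$, which together with \eqref{eq:low1} gives \eqref{eq:low2}.\qed

\begin{lemma}\label{lem:graph}
A subdivided expander contains two sets of at least $m/8$ nodes at distance at least $\max\{1,\tau/8\}$, and its spectral gap satisfies $\rho\asymp\tau^{-2}$.
\end{lemma}
\begin{proof}
For $\tau<8$, any two disjoint sets of the required size will do. Let $\tau\ge8$ and let $k$ be the number of hubs, so that $m\le3k\tau/2$. At least $3k\lfloor\tau/8\rfloor\ge m/8$ nodes are within distance $\tau/8$ of a hub. At least $\frac{3k}2(\frac\tau2-1)\ge m/8$ nodes are at distance at least $\tau/4$ from every hub. These are the two sets.

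The eigenvalues of $W$ lie in $[0,1]$, so $6\rho$ is the spectral gap of $\mathcal L$. For a function $f$ on the nodes, let $\mathcal E(f)$ be the sum of its squared differences over the edges. For $\tau\ge8$, the distance to the nearest hub has $\mathcal E(f)\lesssim m$ and $\sum_i(f_i-\bar f)^2\gtrsim m\tau^2$. This gives $\rho\lesssim\tau^{-2}$, which is trivial for $\tau<8$.

Conversely, let $f$ be arbitrary, and let $f_\circ$ be its mean over the hubs. The Cauchy--Schwarz inequality along the paths gives $\sum_i(f_i-f_{\mathrm{hub}(i)})^2\le\tau^2\mathcal E(f)$, where $\mathrm{hub}(i)$ is a hub nearest to $i$. The spectral gap of the expander and the same inequality give $\sum_{\text{hubs }j}(f_j-f_\circ)^2\lesssim\tau\mathcal E(f)$. Each hub is nearest to at most $3\tau$ nodes, so $\sum_i(f_i-f_\circ)^2\lesssim\tau^2\mathcal E(f)$. Hence $\rho\gtrsim\tau^{-2}$.
\end{proof}

\end{document}
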